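# The Price of Time Consistency in Preference-based Treatment Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference-based policy selects the treatment more likely to win a comparison between two patients with the same covariates. We determine how much of this principle survives when treatment is chosen at $H$ successive visits. In problems with finitely many histories and known dynamics, we seek a randomized regime that, at every visit, wins with probability at least $c$ against every other way of continuing, with ties counted as one half. A single visit allows $c=1/2$.

For totally ordered outcomes, including the lexicographic outcomes of the Win Ratio, we prove that $c=1/(2\sqrt H)$ is always attainable. If the order has infinitely many levels, the worst-case guarantee is at most $2/\sqrt H$. The positive result extends, with a smaller constant, to strongly transitive preferences. Over arbitrary preferences the worst-case guarantee is exactly $1/(2H)$. Every preference obeys a dichotomy: its worst-case guarantee either stays bounded away from zero or is at most $2/\sqrt H$ for all $H$. Finally, for comparisons within the same individual, the worst-case rate is $1/H$ up to logarithms, even for total orders.

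## 1 Introduction

Chronic diseases are treated through a series of decisions. A clinician starts a therapy, observes the response, and then decides whether to continue, intensify or stop. The result is often judged on several endpoints of unequal importance, such as survival followed by quality of life. Patients and clinicians may be able to say which of two results is better without agreeing on a numerical score.

For a single decision, Parnas, Even, Josse and Shalit [16] show how to proceed from comparisons alone. Their Conditional Preference Treatment Effect (CPTE) compares independent treated and untreated outcomes at the same covariate value. The resulting rule has a simple justification: given what is known about the patient, the recommended treatment wins at least as often as it loses.

With several decisions, one would like this justification at every visit. For mean outcomes, Bellman's principle provides it [15]. For comparisons it can fail. Suppose that intensifying a therapy improves quality of life but carries a small risk of death. At any visit, intensifying once more wins most comparisons. Intensifying at every visit may nevertheless lose most comparisons against never intensifying.

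Some inconsistency is therefore unavoidable. The question is whether a well-designed randomized regime can keep it small, and which preference rules make this easier. This paper answers that question in the worst case over treatment dynamics.

**Related work.** The Win Ratio [18] and Generalized Pairwise Comparisons [2] evaluate treatments through prioritized comparisons. Conditional versions and the associated treatment rules were developed in [4, 16, 17], and [7] studies active learning for them. These works concern one decision.

The time inconsistency of criteria other than expected utility is classical [8, 13, 23]. It also arises for quantile-based treatment regimes [12]. Hammond [8] shows that exact consistency, under consequentialist axioms, leads to expected utility. This leaves open how closely consistency can be approximated. The formulations nearest to ours are those of Jaffray [9] and Jeantet, Perny and Spanjaard [10], who treat decision nodes as separate agents and compute compromises between them. We are not aware of earlier matching bounds, in terms of the horizon, on the best compromise for pairwise preferences.

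Maximal lotteries [5], called von Neumann winners in learning theory [3], give a randomized regime that is unbeaten at the first visit. They have been studied in sequential problems [6, 21]. As we illustrate below, they offer no guarantee at later visits.

**Outline of the paper and contributions.** Sections 2 and 3 define the setting and the guarantee $c_t$ required at visit $t$. All results concern finite problems with known dynamics.

Section 4 contains the main result: for totally ordered outcomes, the guarantees can be met simultaneously whenever $\sum_t c_t^2\le 1/4$. Arbitrary preferences require the stronger condition $\sum_t c_t\le 1/2$. Section 5 identifies the preferences that admit a guarantee independent of the horizon. Section 6 treats individual-level effects. Proofs are in the appendices.

The table gives the largest common guarantee attainable in every $H$-visit problem. Its terms are defined in Section 2.

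| Preference | Worst-case guarantee |
|---|---|
| Separable (classical) | $1/2$ |
| Without long chains | bounded away from zero |
| Total order with infinitely many levels | between $1/(2\sqrt H)$ and $2/\sqrt H$ |
| Transitive with long chains | between $1/\sqrt{8H}$ and $2/\sqrt H$ |
| Two real endpoints, with a threshold on the first | between $1/(2H)$ and $3/(2H)$ |
| Worst preference | exactly $1/(2H)$ |

## 2 Setting

**Causal assumptions.** At visit $t=1,\dots,H$, a covariate $X_t$ is recorded and a treatment $A_t$ is chosen. The history at that visit is $h_t=(x_1,a_1,\dots,a_{t-1},x_t)$. The outcome $Y\in\mathcal Y$ is a function of the terminal history $h_{H+1}$.

**Assumption 1.** Each covariate and each treatment takes finitely many values.

**Assumption 2.** The law of $X_1$ and the interventional transition probabilities $P(x_{t+1}\mid h_t,a_t)$ are known.

These probabilities are identified under consistency, sequential unconfoundedness and positivity [20]. Together with the outcome map, they define a *problem*. We discard transitions of probability zero. None of our guarantees depends on the number of covariate values or treatments, and $\mathcal Y$ may be infinite.

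A *regime* $\pi$ assigns a distribution over treatments to each history. We write $P_h^\pi$ for the law of $Y$ when $\pi$ is followed from history $h$.

**Preference-based framework.** A *preference* is a function $w:\mathcal Y^2\to[0,1]$ satisfying
$$w(y|y')+w(y'|y)=1.$$
Any $[0,1]$-valued preference of [16] can be replaced by $\{1+w(y|y')-w(y'|y)\}/2$ without changing their optimal rule. For finitely supported nonnegative measures, put
$$W(F,G)=\sum_{y,y'}F(y)G(y')\,w(y|y').$$
If $|F|$ denotes total mass, then $W(F,F)=|F|^2/2$.

**Definition 1.** Write $y\succeq_w y'$ if $w(y|y'')\ge w(y'|y'')$ for every $y''$. A preference is:

- *separable* if $w(y|y')=\frac12+g(y)-g(y')$ for some function $g$;
- *transitive* if $w(y|y')>\frac12$ implies $y\succeq_w y'$;
- *totally ordered* if $w(y|y')=\mathbf 1\{y\succ y'\}+\frac12\mathbf 1\{y\sim y'\}$ for a complete and transitive ranking of $\mathcal Y$, with ties allowed.

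Our notion of transitivity is a form of strong stochastic transitivity. For a totally ordered preference, $\succeq_w$ is the given ranking.

**Definition 2.** An *$\varepsilon$-chain* is a finite sequence of outcomes with $w(y_i|y_j)\le\varepsilon$ whenever $i<j$. A preference *has long chains* if it has $\varepsilon$-chains of every length for every $\varepsilon>0$.

The usual preference rules fit these definitions as follows.

*(i) Real and lexicographic outcomes.* The usual order on $\mathbb R$ and the lexicographic order on $\mathbb R^d$ are totally ordered and have long chains.

*(ii) Partial orders.* Every strict partial order gives a transitive preference when incomparable outcomes are tied. Examples are Pareto dominance and a single endpoint compared with a clinical margin.

*(iii) Noisy comparisons.* The Bradley–Terry preference $w(y|y')=1/(1+e^{R(y')-R(y)})$ is transitive. It has long chains when $R$ is unbounded.

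*(iv) Hierarchies with a threshold.* On $\mathbb R^2$, let the first coordinate decide when the two values differ by more than one. Otherwise let the second coordinate decide, with equality counted as a tie. This rule of the type used in [2], denoted $w_{\rm thr}$, is not transitive [24].

## 3 Conditional Effects

### 3.1 Definition of a sequential preference-based effect

Following [16], we compare independent continuations from the same history.

**Definition 3.** For regimes $\pi,\pi'$ and a history $h$,
$$\mathrm{CPTE}_h(\pi,\pi')=W(P_h^\pi,P_h^{\pi'}).$$

No regime beats itself, so $1/2$ is the most that can be guaranteed against every alternative.

**Definition 4.** A regime $\pi$ *attains* a profile $c=(c_1,\dots,c_H)\in[0,\frac12]^H$ if
$$\mathrm{CPTE}_h(\pi,\pi')\ge c_t\tag{1}$$
for every visit $t$, every history $h$ at that visit reached by $\pi$ with positive probability, and every regime $\pi'$.

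A profile is *feasible for $w$* if every $H$-visit problem admits a regime attaining it. We write $c_H^\star(w)$ for the supremum of the numbers $c$ such that $(c,\dots,c)$ is feasible.

There is also an individual-level version. A *structural model* for a problem makes all potential covariates functions of the treatments and a latent patient type $Z$, while reproducing the transition probabilities. The conditional individual treatment effect is
$$\mathrm{ITE}_h(\pi,\pi')=\mathbb E\big[w(Y^\pi|Y^{\pi'})\mid h\big].$$
Both regimes continue from $h$ with the same $Z$. Their randomizations are independent of each other and of $Z$. Unlike the CPTE, this quantity depends on the choice of structural model. Guarantees refer to the CPTE unless stated otherwise.

### 3.2 Properties and limits of the standard approaches

By the minimax theorem, every nonempty compact convex set $\mathcal K$ of laws on a finite set contains a *maximal lottery* $M$:
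$$W(M,G)\ge\tfrac12\qquad\text{for all }G\in\mathcal K.\tag{2}$$
Thus $c_1^\star(w)=1/2$. With two treatments, the rule of [16] attains this value. If $w$ is separable, dynamic programming for $\mathbb E[g(Y)]$ gives $c_H^\star(w)=1/2$ for all $H$.

Two extensions to general preferences suggest themselves. *Backward induction* applies the one-visit rule from the last visit to the first. *Precommitment* selects a maximal lottery over complete regimes at the first visit.

**Proposition 1.** Consider two visits, two treatments and the outcomes $0<1<2<3$. Backward induction has no positive worst-case guarantee at the first visit. Precommitment has none at the second.

Appendix A.1 gives the examples.

## 4 Preference-based Optimal Regimes

### 4.1 Arbitrary preferences

**Theorem 1.**

1. If $\|c\|_1\le1/2$, then $c$ is feasible for every preference. It can also be attained for the ITE in any given structural model.
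2. For each $H$, there is a preference for which every feasible profile satisfies $\|c\|_1\le1/2$.
3. Every profile feasible for $w_{\rm thr}$ satisfies $\|c\|_1\le3/2$. A deterministic problem with two treatments suffices to show this.

The regime in part 1 keeps a current plan and occasionally replaces it by a draw from a maximal lottery at the current history. The replacement probabilities are those of weighted reservoir sampling (see [25] for equal weights). The example in part 3 adapts Quinn's self-torturer puzzle [19]. The proof is in Appendix B.

### 4.2 Transitive preferences

Transitivity allows a much better compromise between visits.

**Theorem 2.** Let $w$ be transitive. Put $\theta=1$ if $w$ is totally ordered, and $\theta=2$ otherwise. Every profile satisfying
$$\sum_{t=1}^H c_t^2\le\frac1{4\theta}$$
is feasible.

Moreover, given any problem and any reference regime $\pi_0$, the regime $\pi$ attaining $c$ can be chosen so that
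$$\mathbb E[u(Y^\pi)\mid X_1]\ \ge\ \mathbb E[u(Y^{\pi_0})\mid X_1]-4\theta\|c\|_2^2\tag{3}$$
simultaneously for all $u:\mathcal Y\to[0,1]$ that are nondecreasing for $\succeq_w$.

For example, with two visits and a total order, one can guarantee $0.48$ at the first visit and $0.14$ at the second. Theorem 1 would give only $0.02$ at the second.

The square has a simple origin. A plan needs correction at visit $t$ only if it wins less than a fraction $c_t$ of comparisons against some alternative. It then suffices to divert a fraction of order $c_t$ of the patients. Because the alternative nearly always wins, transitivity limits the utility lost per diverted patient to order $c_t$.

The difficulty is that the alternative must itself be corrected at later visits. Appendix C shows that these successive losses do not compound exponentially.

The next result shows that both the $\ell^2$ condition and the quadratic loss in (3) have the right order.

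**Theorem 3.**

1. If $w$ has long chains, every feasible profile satisfies $\|c\|_2\le2$. Problems with two treatments suffice.
2. Consider the lexicographic outcome (survival, real-valued quality of life). For every profile $c$, there is a two-treatment problem in which one regime has zero mortality, but every regime attaining $c$ has mortality at least $\|c\|_2^2/4$. This remains true if (1) is required only on average over the patients alive at each visit. It also holds for the ITE in every structural model of that problem.
3. For the same outcome and $H\ge3$, deterministic regimes cannot guarantee a constant greater than $(\log H)/H$ in every problem.

The proof, in Appendix D, uses the intensification example from the introduction. Sequences of individually attractive small risks are familiar in decision theory [1]. Here we bound what any randomized, history-dependent regime can achieve against them.

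For a total order with infinitely many levels, Theorems 2 and 3 give
$$\boxed{\ \frac1{2\sqrt H}\ \le\ c_H^\star(w)\ \le\ \frac2{\sqrt H}\ }$$
For these orders and $H\ge2$, the radius $1/2$ of the ball in Theorem 2 cannot be enlarged. Indeed, the second example in Appendix A.1 shows that $(1/2,c_2,0,\dots,0)$ is infeasible for every $c_2>0$.

### 4.3 Computing the regime

A particular problem may allow much better guarantees than the worst case.

**Proposition 2.** Given a problem, a preference and a profile, finding a regime that attains the profile is a linear feasibility problem of size polynomial in the number of histories.

Bisection therefore approximates the best constant guarantee for the problem at hand. The program is given in Appendix A.2. The number of histories can be exponential in $H$.

## 5 Horizon-free Guarantees

The obstruction in Theorem 3 uses long chains of increasingly preferred outcomes. We now show that they are the only obstruction to a guarantee independent of $H$, even for cyclic preferences.

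**Definition 5.** The *upset rate* of $w$ is
$$\gamma(w)=\inf\Big\{2\sum_{i<j}W(\nu_j,\nu_i)+\sum_iW(\nu_i,\nu_i)\Big\},\tag{4}$$
where the infimum is over finite lists of finitely supported nonnegative measures with $\sum_i|\nu_i|=1$.

To interpret (4), arrange groups of outcomes from best to worst and draw two outcomes. The expression is the probability that the one from the later group wins, with comparisons inside a group counted as one half.

**Lemma 1.** We have $\gamma(w)=0$ if and only if $w$ has long chains. If $w$ takes values in $\{0,\frac12,1\}$ and its longest $0$-chain has $N<\infty$ elements, then $\gamma(w)=1/(2N)$.

**Theorem 4.** For every preference $w$, exactly one of the following holds:

1. $\gamma(w)>0$, and $c_H^\star(w)\ge\gamma(w)/50$ for every $H$.
2. $\gamma(w)=0$, and $1/(2H)\le c_H^\star(w)\le2/\sqrt H$ for every $H$.

Thus no preference has a guarantee that tends to zero more slowly than $H^{-1/2}$. For transitive preferences, Theorems 2 and 4 give a complete classification of rates: $c_H^\star(w)$ is of order $1$ or of order $H^{-1/2}$. The proofs are in Appendix E.

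## 6 Correlated Potential Outcomes

In the one-visit experiments of [16], correlation between potential outcomes had little effect on policy learning. Over many visits, dependence can change the attainable rate.

**Theorem 5.** Let $0<c\le1/2$ and
$$H\ge2\Big\lceil\frac2c\log\frac4c\Big\rceil\Big\lceil\log_2\frac2c\Big\rceil.$$
There is an $H$-visit structural model with two treatments and a two-endpoint lexicographic outcome in which no regime attains the constant profile $c$ for the ITE.

Together with Theorem 1, this places the worst-case individual-level guarantee for total orders between $1/(2H)$ and $C(\log H)^2/H$, for $H\ge2$ and an absolute constant $C$. The square-root guarantee therefore relies on the independent copies in the CPTE as well as on transitivity. The proof is in Appendix F.

## 7 Conclusion

In finite sequential problems, the structure of the preference determines how guarantees can be shared between visits. Separable preferences allow an $\ell^\infty$ ball of profiles, transitive preferences an $\ell^2$ ball, and arbitrary preferences an $\ell^1$ ball. Long chains are exactly what rules out a horizon-free guarantee. One consequence for endpoint design is that placing a threshold on the first of two real prioritized endpoints changes the worst-case rate from $H^{-1/2}$ to $H^{-1}$.

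Several questions remain. The bounds for total orders differ by a factor of four, and the upper bound is informative only for $H>16$. The individual-level bounds differ by logarithmic factors. We have not treated continuous covariates or the sample size needed to learn these regimes.

## References

1. N. Beckstead and T. Thomas. A paradox for tiny probabilities and enormous values. *Noûs*, 2024.
2. M. Buyse. Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Statistics in Medicine*, 2010.
3. M. Dudík, K. Hofmann, R. Schapire, A. Slivkins and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
4. M. Even and J. Josse. Rethinking the Win Ratio: a causal framework for hierarchical outcome analysis. arXiv:2501.16933.
5. P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.
6. H. Gilbert, O. Spanjaard, P. Viappiani and P. Weng. Solving MDPs with skew symmetric bilinear utility functions. *IJCAI*, 2015.
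7. L. Giordani, M. Even, C. Geoffroy, J.-C. Corvol, R. Porcher and F. Pavone. Targeted active learning for preference-based treatment effects on multivariate outcomes. arXiv:2610.03824.
8. P. Hammond. Consequentialist foundations for expected utility. *Theory and Decision*, 1988.
9. J.-Y. Jaffray. Implementing resolute choice under uncertainty. *UAI*, 1998.
10. G. Jeantet, P. Perny and O. Spanjaard. Sequential decision making with rank dependent utility: a minimax regret approach. *AAAI*, 2012.
11. H. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.
12. K. Linn, E. Laber and L. Stefanski. Interactive Q-learning for quantiles. *Journal of the American Statistical Association*, 2017.
13. M. Machina. Dynamic consistency and non-expected utility models of choice under uncertainty. *Journal of Economic Literature*, 1989.
14. T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.
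15. S. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 2003.
16. D. Parnas, M. Even, J. Josse and U. Shalit. Preference-based conditional treatment effects and policy learning. arXiv:2602.03823.
17. F. Petit, G. Biau and R. Porcher. Optimal treatment regimes for the net benefit of a treatment. arXiv:2503.22580.
18. S. Pocock, C. Ariti, T. Collier and D. Wang. The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. *European Heart Journal*, 2012.
19. W. Quinn. The puzzle of the self-torturer. *Philosophical Studies*, 1990.
20. J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 1986.
21. L. Shani et al. Multi-turn reinforcement learning from preference human feedback. *NeurIPS*, 2024.
22. V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.
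23. R. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 1955.
24. A. Tversky. Intransitivity of preferences. *Psychological Review*, 1969.
25. J. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 1985.

## A Further details

### A.1 Adversarial examples for Proposition 1

Fix $0<\varepsilon<1/4$.

**Example 1: backward induction.** At the first visit, treatment 0 gives outcome 1. Treatment 1 gives outcome 0 with probability $2\varepsilon$, and otherwise leads to a second choice. There, treatment 0 gives outcome 2. Treatment 1 gives outcome 3 with probability $\frac12+\varepsilon$ and outcome 0 otherwise.

Backward induction selects treatment 1 at the second visit. Since $(1-2\varepsilon)(\frac12+\varepsilon)<\frac12$, it selects treatment 0 at the first. Its win probability against the sequence $(1,0)$ is $2\varepsilon$.

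**Example 2: precommitment.** The first treatment has no effect. With probability $1-\varepsilon$ the outcome is 2. Otherwise there is a choice at the second visit. Treatment 0 gives outcome 1, while treatment 1 gives outcome 3 with probability $\varepsilon$ and outcome 0 otherwise.

At the first visit, the regime choosing 1 beats the regime choosing 0 with probability $(1+\varepsilon^2)/2$. Every regime with $c_1=1/2$ must therefore choose 1. When that choice arises, it wins against treatment 0 with probability only $\varepsilon$. ∎

### A.2 The linear program of Proposition 2

Use nonnegative variables $\mu(h)$ and $\mu(h,a)$ satisfying
$$\mu(x_1)=\mathbb P(X_1=x_1),\qquad \sum_a\mu(h,a)=\mu(h),\qquad \mu(h,a,x)=\mu(h,a)P(x\mid h,a).$$
These are exactly the reaching probabilities of regimes, with $\pi(a\mid h)=\mu(h,a)/\mu(h)$ when $\mu(h)>0$.

Let $\nu_h=\sum_z\mu(z)\delta_{Y(z)}$, summed over terminal histories extending $h$. Condition (1) becomes
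$$\min_{\pi'}W(\nu_h,P_h^{\pi'})\ge c_t\mu(h).$$
The minimum is the value of an ordinary dynamic program. The inequality thus holds exactly when there are numbers $v_h(g)$, indexed by $h$ and its extensions, such that
$$v_h(h)\ge c_t\mu(h),\qquad v_h(g)\le\sum_xP(x\mid g,a)\,v_h(g,a,x),\qquad v_h(z)\le W(\nu_h,\delta_{Y(z)}).$$
Here $g$ is nonterminal, $a$ is any treatment and $z$ is terminal. These are polynomially many linear constraints. ∎

### A.3 Sets of attainable laws

The following notation is used in Appendices C and E. Fix a problem and a profile, and let $\Omega_h=\{P_h^\pi:\pi\text{ a regime}\}$.

At a terminal history, put $\mathcal S_h=\{\delta_{Y(h)}\}$. At a history of visit $t\le H$, let $\mathcal C_h$ consist of the laws
$$\sum_a q(a)\sum_xP(x\mid h,a)F_{a,x},\qquad F_{a,x}\in\mathcal S_{(h,a,x)},\tag{5}$$
where $q$ is a distribution over treatments. Put
$$\mathcal S_h=\{F\in\mathcal C_h:\ W(F,G)\ge c_t\text{ for every }G\in\Omega_h\}.$$
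The set $\Omega_h$ has description (5) with $\Omega$ in place of $\mathcal S$.

All these sets are compact and convex by backward induction. Indeed, when its ingredients are nonempty, (5) describes the convex hull of finitely many compact convex sets in a finite-dimensional space.

Each $F\in\mathcal S_h$ is the law of a regime satisfying (1) at $h$ and at all later histories. To build it, use $q$ at $h$ and proceed recursively in the disjoint subtrees. It therefore suffices to show that $\mathcal S_h$ is nonempty at every first-visit history.

## B Proof of Theorem 1

**Part 1.** At each history $h$, comparisons between deterministic continuations form a finite symmetric constant-sum game. This holds for both the CPTE and the ITE. Let $M_h$ be a distribution over these continuations that guarantees $1/2$ in the relevant game.

Put $m_t=1-2\sum_{s>t}c_s$ and $\rho_t=2c_t/m_t$, with $0/0=0$. The hypothesis gives $\rho_t\in[0,1]$. Start with any deterministic plan. At visit $t$, independently with probability $\rho_t$, replace it by a fresh draw from $M_{h_t}$. Then give the treatment prescribed by the current plan.

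This is a mixture of deterministic regimes. Define $\pi(a\mid h)$ as the conditional probability that it gives treatment $a$ after history $h$. As in Kuhn's theorem [11], these conditional probabilities telescope along each trajectory. Hence $\pi$ gives the same joint law of patient type and trajectory.

Suppose $c_t>0$, and let $E_t$ be the event that the last replacement occurs at visit $t$. Since $1-\rho_s=m_{s-1}/m_s$ for $s>t$ and $m_H=1$,
$$\mathbb P(E_t)=\rho_t\prod_{s>t}(1-\rho_s)=2c_t.$$
This event is independent of the patient type, the history at visit $t$ and the plan drawn there. On $E_t$, the continuation has distribution $M_{h_t}$. Since $w\ge0$, its contribution alone guarantees $2c_t\cdot\frac12=c_t$.

**Part 2.** Take outcomes $y=(x_2,\dots,x_H,a)\in\mathbb N^{H-1}\times\{1,\dots,H\}$. For two outcomes, let $\tau$ be the first index with $x_{\tau+1}\ne x'_{\tau+1}$, or $H$ if there is none. Define
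$$w(y|y')=\tfrac12+\tfrac12\big(\mathbf 1\{a=\tau\}-\mathbf 1\{a'=\tau\}\big).$$
Let $X_2,\dots,X_H$ be independent and uniform on $\{1,\dots,N\}$. The only choice is $A_H\in\{1,\dots,H\}$, and $Y=(X_2,\dots,X_H,A_H)$.

At visit $t$, compare with the regime choosing $A_H=t$. The independent continuations have $\tau=t$ except with probability at most $1/N$. Thus
$$c_t\le\tfrac12\mathbb P(A_H=t\mid h_t)+1/N.$$
Taking expectations and summing gives $\|c\|_1\le\frac12+H/N$. Let $N\to\infty$.

**Part 3.** Take $A_t\in\{0,1\}$ and
$$Y=\Big(-\sum_tA_t,\ \sum_t2^{-t}A_t\Big).$$
At visit $t$, compare with the continuation $(1,0,\dots,0)$. The regime cannot win on the first endpoint, where its advantage is at most one. If $A_t=0$, its second endpoint is smaller, so it loses. If $A_t=1$, it ties when no further dose is given, wins when exactly one is given, and loses otherwise. Taking expectations,
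$$c_t\le\tfrac12\mathbb P(\text{the last dose is at }t)+\mathbb P(\text{the second-to-last dose is at }t).$$
Summing over $t$ gives $\|c\|_1\le3/2$. ∎

## C Proof of Theorem 2

A set $U\subseteq\mathcal Y$ is *upper* if $y\in U$ and $y'\succeq_w y$ imply $y'\in U$. For finitely supported laws, define the deficit
$$d(F,G)=\max_{U\text{ upper}}\{G(U)-F(U)\}.$$
It is jointly convex. Integrating over level sets gives $\mathbb E_Gu-\mathbb E_Fu\le d(F,G)$ for every nondecreasing $u:\mathcal Y\to[0,1]$.

**Lemma 2.** Let $w$ and $\theta$ be as in Theorem 2.

1. For every upper set $U$, we have $F(U)\{1-G(U)\}\le\theta W(F,G)$.
2. If $d(F,G)\le1-\alpha$ with $\alpha\in[0,1]$, then $W(F,G)\ge\alpha^2/2$.

*Proof.* If $y\in U$ and $y'\notin U$, then $y'\not\succeq_w y$. Transitivity gives $w(y|y')\ge1/2$, and for a total order $w(y|y')=1$. This proves part 1.

Part 2 uses the finite form of Strassen's coupling argument [22]. Form a network with capacity $G(y)$ from the source to a left copy of $y$, and capacity $F(\tilde y)$ from a right copy of $\tilde y$ to the sink. Join $y$ to $\tilde y$ with infinite capacity when $\tilde y\succeq_w y$.

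Consider a finite cut. Let $B$ be its set of left vertices on the source side, and let $U$ be the upper set generated by $B$. The capacity is at least
$$1-G(B)+F(U)\ge1-G(U)+F(U)\ge\alpha.$$
By max-flow min-cut, there is a flow of mass $\alpha$. Let $\nu\le G$ and $\tilde\nu\le F$ be its marginals. The definition of $\succeq_w$ gives
$$W(F,G)\ge W(\tilde\nu,\nu)\ge W(\nu,\nu)=\alpha^2/2.\qquad∎$$

**Lemma 3.** For $r,\zeta\in[0,1]$ and $\theta\in\{1,2\}$,
$$(1-\theta r\zeta/2)^4\ge1-\theta(r+\zeta-r\zeta)^2.$$

*Proof.* Put $v=\sqrt{r\zeta}$. Then $r+\zeta-r\zeta\ge2v-v^2\ge0$, and
$$(2v-v^2)^2-(2v^2-v^4)=2v^2(1-v)^2\ge0.$$
It remains to show that $1-(1-\theta v^2/2)^4\le\theta(2v^2-v^4)$. For $\theta=1$, the left side is
$$2v^2-\tfrac32v^4+\tfrac12v^6-\tfrac1{16}v^8\le2v^2-v^4.$$
For $\theta=2$, it is $(2v^2-v^4)\{1+(1-v^2)^2\}\le2(2v^2-v^4)$. ∎

Now put
$$\alpha_t=\Big(1-4\theta\sum_{s\ge t}c_s^2\Big)^{1/4},\qquad\alpha_{H+1}=1.$$
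We prove the following by backward induction.

**Claim.** For every history $h$ at visit $t$ and every $G\in\Omega_h$, there is $F\in\mathcal S_h$ with $d(F,G)\le1-\alpha_t$.

The claim holds at terminal histories. Suppose it holds at visit $t+1$. Write $\alpha=\alpha_{t+1}$, and fix $h$ and $G$.

**Step 1: correcting the later visits.** Decompose a law $Q\in\Omega_h$ according to the next treatment and covariate, and apply the induction hypothesis at each next history. Joint convexity gives a law
$$\tilde Q\in\mathcal C_h\quad\text{with}\quad d(\tilde Q,Q)\le1-\alpha.\tag{6}$$
If $c_t=0$, then $\tilde G$ proves the claim. Assume $c_t>0$. Since $\alpha^4-4\theta c_t^2=\alpha_t^4\ge0$, we have $\alpha>0$ and $c_t\le\alpha^2/2$.

Define the compact convex set
$$\mathcal D=\{F\in\mathcal C_h:\ d(F,G)\le1-\alpha_t\}.$$
It contains $\tilde G$. Steps 2 and 3 show that for each $Q\in\Omega_h$, some $F\in\mathcal D$ has $W(F,Q)\ge c_t$.

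**Step 2: answering one alternative.** Put $z=W(\tilde G,Q)$. If $z\ge c_t$, take $F=\tilde G$. Otherwise set
$$r=\frac{c_t-z}{\alpha^2/2-z}\in(0,1],\qquad F=(1-r)\tilde G+r\tilde Q\in\mathcal C_h.$$
By (6) and Lemma 2(2),
$$W(F,Q)\ge(1-r)z+r\alpha^2/2=c_t.$$

**Step 3: bounding the deficit.** Fix an upper set $U$, and put $p=G(U)-(1-\alpha)$. Then $p\le\alpha$ and $\tilde G(U)\ge p$. We claim that
$$\tilde Q(U)\ge p-\theta z/\alpha.\tag{7}$$
This is immediate if $p\le\theta z/\alpha$. Otherwise $p>0$, and Lemma 2(1) gives $Q(U)\ge1-\theta z/p$. By (6),
$$\tilde Q(U)\ge\alpha-\frac{\theta z}p
=p-\frac{\theta z}\alpha+(\alpha-p)\Big(1-\frac{\theta z}{\alpha p}\Big)
\ge p-\frac{\theta z}\alpha.$$
This proves (7). Hence $F(U)\ge p-\theta rz/\alpha$ for every upper set, so
$$d(F,G)\le1-(\alpha-\theta rz/\alpha).$$

Put $\zeta=2z/\alpha^2\in[0,1]$. The choice of $r$ gives $r+\zeta-r\zeta=2c_t/\alpha^2$. Also $\alpha-\theta rz/\alpha=\alpha(1-\theta r\zeta/2)\ge0$. Lemma 3 now yields
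$$(\alpha-\theta rz/\alpha)^4\ge\alpha^4-4\theta c_t^2=\alpha_t^4.$$
Thus $F\in\mathcal D$.

**Step 4: answering all alternatives.** The function $W$ is bilinear, and $\mathcal D$ and $\Omega_h$ are compact and convex. By the minimax theorem,
$$\max_{F\in\mathcal D}\min_{Q\in\Omega_h}W(F,Q)=\min_{Q\in\Omega_h}\max_{F\in\mathcal D}W(F,Q)\ge c_t.$$
A maximizer belongs to $\mathcal D\cap\mathcal S_h$, which proves the claim.

Apply the claim at each first-visit history with $G=P_h^{\pi_0}$. By Appendix A.3, the resulting laws come from a regime attaining $c$. Their deficits are at most
$$1-(1-4\theta\|c\|_2^2)^{1/4}\le4\theta\|c\|_2^2,$$
which gives (3). ∎

## D Proof of Theorem 3

**Step 1: the problem.** Take an $\varepsilon$-chain $y_0,\dots,y_{2^H}$, and put $\eta_t=(c_t-\varepsilon)_+/2\le1/4$. At each visit, a living patient receives $A_t\in\{0,1\}$. Treatment 0 carries no risk. Treatment 1 causes death with probability $\eta_t$, observed before the next visit. After death, set all treatments to zero.

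The outcome is $y_0$ for a patient who dies. For a survivor it is $y_j$, where $j=1+\sum_t2^{H-t}A_t$.

Let $I$ indicate survival to the end. Write $S_t$ for the probability of being alive at visit $t$, and $S=\mathbb P(I=1)>0$.

**Step 2: what the guarantee forces.** At a history of a living patient, let $\pi'$ be the continuation $(1,0,\dots,0)$. Suppose the patient survives under $\pi'$. Then the outcome under $\pi$ has a strictly smaller index unless $A_t=1$ and $I=1$. For every joint law of the two continuations, therefore,
$$\mathbb E[w(Y^\pi|Y^{\pi'})\mid h_t]\le\varepsilon+\eta_t+\mathbb P(A_t=1,I=1\mid h_t).\tag{8}$$
If the left side averages at least $c_t$ among living patients, then
$$\mathbb P(A_t=1,I=1)\ge\eta_tS_t.\tag{9}$$

**Step 3: accumulating the risks.** Conditioning successively from the last visit gives
$$S_t=\mathbb E\Big[I\prod_{s\ge t}(1-\eta_s)^{-A_s}\Big].$$
Put $L_t=\sum_{s\ge t}\eta_s\,\mathbb P(A_s=1\mid I=1)$, so that $L_{H+1}=0$. Since $(1-\eta)^{-1}\ge e^\eta$, Jensen's inequality gives $S_t/S\ge e^{L_t}$. By (9),
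$$L_t-L_{t+1}\ge\eta_t^2S_t/S\ge\eta_t^2e^{L_t}.$$
Consequently,
$$\eta_t^2\le e^{-L_t}(L_t-L_{t+1})\le e^{-L_{t+1}}-e^{-L_t}.$$
Sum over $t$. Since $S_1=1$, we have $e^{-L_1}\ge S$, and hence
$$\frac14\sum_t(c_t-\varepsilon)_+^2\le1-S.\tag{10}$$
Letting $\varepsilon\to0$ proves part 1.

For part 2, give deaths the outcome $(0,0)$ and survivors the outcome $(1,\sum_t2^{-t}A_t)$. These form a $0$-chain, so (10) is the stated mortality bound. Always giving treatment 0 has zero mortality. The argument used only average guarantees, and (8) holds for every joint law.

For part 3, use this same outcome with a constant risk $\eta<c$. By (8), a deterministic regime attaining the constant $c$ must give treatment 1 at every visit while the patient is alive. Comparing it at the first visit with always giving treatment 0 yields $c\le(1-\eta)^H$. Letting $\eta\uparrow c$ gives $c\le e^{-cH}$. For $H\ge3$, this excludes $c>(\log H)/H$. ∎

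## E Proofs of Lemma 1 and Theorem 4

### E.1 Proof of Lemma 1

List an $\varepsilon$-chain of length $N$ in reverse order, with equal masses. This gives $\gamma(w)\le\varepsilon+1/(2N)$, so long chains imply $\gamma(w)=0$.

Conversely, suppose $\gamma(w)=0$. Choose a list for which the expression in (4) is less than $\varepsilon/N^2$. Draw $N$ independent pairs $(i,y)$ with probabilities $\nu_i(y)$. Sort them by $i$, breaking ties by order of drawing. The expected sum of $w(\text{later}\,|\,\text{earlier})$ over all pairs is less than $\varepsilon$. Some realization, read in reverse, is therefore an $\varepsilon$-chain.

For the last assertion, the bound $\gamma(w)\le1/(2N)$ follows as above. Given any list, form a graph on the pairs $(i,y)$, joining $(i,y)$ and $(j,y')$ when $i<j$ and $w(y'|y)=0$. Its cliques have size at most $N$.

By the Motzkin–Straus theorem [14], two independent draws from any distribution on such a graph are equal or nonadjacent with probability at least $1/N$. Nonadjacent pairs in different groups contribute at least $1/2$ to (4). Pairs within a group contribute $1/2$ on average. Hence $\gamma(w)\ge1/(2N)$. ∎

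### E.2 Proof of Theorem 4

The case $\gamma(w)=0$ follows from Lemma 1 and Theorems 1 and 3. Suppose $\gamma=\gamma(w)>0$. Use the sets of Appendix A.3 for the constant profile $c=\gamma/50\le1/100$.

For every history $h$ and regime $\sigma$, we construct a law $F_h(\sigma)\in\mathcal S_h$ and a nonnegative measure $K_h(\sigma)$ satisfying
$$K_h(\sigma)\le F_h(\sigma),\qquad K_h(\sigma)\le P_h^\sigma,\qquad |K_h(\sigma)|\ge\tfrac34.\tag{11}$$
The measure $K_h(\sigma)$ records the patients who are never diverted from $\sigma$. At terminal histories, take both measures to be $\delta_{Y(h)}$.

**Step 1: construction.** Suppose the construction is complete at all later histories, for all regimes. Let $F_h^\circ(\sigma)$ and $K_h^\circ(\sigma)$ be the averages of the corresponding measures at the next history, drawn under $\sigma$. They satisfy (11), and $F_h^\circ(\sigma)\in\mathcal C_h$.

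Fix $\sigma$, and consider the compact convex set
$$\mathcal K_h=\{G\in\Omega_h:\ W(F_h^\circ(\sigma),G)\le2c\}.$$
If it is empty, put $r_h=0$, $B_h=0$ and $\sigma'=\sigma$. Otherwise use (2) to choose $\sigma'$ such that $P_h^{\sigma'}$ is a maximal lottery of $\mathcal K_h$, and put $r_h=4c$ and $B_h=K_h^\circ(\sigma')$. Define
$$F_h(\sigma)=(1-r_h)F_h^\circ(\sigma)+r_hF_h^\circ(\sigma'),\qquad K_h(\sigma)=(1-r_h)K_h^\circ(\sigma).$$
The first two inequalities in (11) hold, and $F_h(\sigma)\in\mathcal C_h$ by convexity.

**Step 2: the guarantee at $h$.** If $G\in\Omega_h\setminus\mathcal K_h$, then $W(F_h(\sigma),G)\ge(1-4c)2c\ge c$.

If $G\in\mathcal K_h$, use $B_h\le P_h^{\sigma'}$ and $|B_h|\ge3/4$ to obtain
$$W(F_h(\sigma),G)\ge4c\,W(B_h,G)\ge4c\{W(P_h^{\sigma'},G)-\tfrac14\}\ge c.$$
Thus $F_h(\sigma)\in\mathcal S_h$.

**Step 3: few patients are diverted.** Run the unmodified regime $\sigma$ from $h=h_t$. Along its path, write $r_s=r_{h_s}$ and $B_s=B_{h_s}$ for the quantities constructed for this same $\sigma$. Put
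$$p_s=r_s\prod_{t\le v<s}(1-r_v),\qquad \ell=\mathbb E\sum_{s=t}^Hp_s.$$
The recursion for $K$ gives $|K_h(\sigma)|=1-\ell$.

Unrolling the recursion for $F$ gives the following inequalities between measures:
$$F_{h_s}^\circ(\sigma)\ge\mathbb E\Big[\sum_{u>s}r_u\prod_{s<v<u}(1-r_v)\,B_u\ \Big|\ h_s\Big]\ge\mathbb E\Big[\sum_{u>s}p_uB_u\ \Big|\ h_s\Big].$$
The measure $B_s$ is either zero or bounded above by a member of $\mathcal K_{h_s}$. Therefore
$$\mathbb E\Big[\sum_{u>s}p_uW(B_u,B_s)\ \Big|\ h_s\Big]\le2c.\tag{12}$$

For each path, apply (4), scaled by the squared total mass, to the list $(p_sB_s)_{s\ge t}$. Since $|B_s|\ge3/4$ whenever $p_s>0$,
$$\frac{9\gamma}{16}\Big(\sum_sp_s\Big)^2\le2\sum_{s<u}p_sp_uW(B_u,B_s)+\frac12\sum_sp_s^2.$$
Take expectations. The number $p_s$ is determined by $h_s$ and is at most $4c$. Jensen's inequality and (12) give
$$\frac{9\gamma}{16}\ell^2\le4c\ell+2c\ell.$$
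Hence $\ell\le32c/(3\gamma)=32/150<1/4$. This proves the last inequality in (11) and completes the induction.

Every $\mathcal S_h$ is nonempty, so the constant profile $\gamma/50$ is feasible. ∎

## F Proof of Theorem 5

Put $m=\lceil(2/c)\log(4/c)\rceil$ and $K=\lceil\log_2(2/c)\rceil$. It suffices to take $H=2mK$, since visits with no effect can be appended.

Divide the visits into $K$ blocks of length $2m$, numbered $K-1,\dots,0$ in chronological order. In block $k$, treatment 1 delivers a dose $2^kc/2$, and treatment 0 delivers none.

Each patient has a tolerance $Z$, uniform on $(0,1)$. Toxicity occurs if the total dose exceeds $Z$. It is observed only at the end, and no other covariates are recorded. The outcome is
$$Y=\Big(\mathbf 1\{\text{no toxicity}\},\ \sum_t2^{-t}A_t\Big),$$
ordered lexicographically.

Suppose $\pi$ attains $c$ for the ITE. We show by induction on $k$ that, at every reached history in block $k$, it gives a dose with probability at least $c/2$.

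Once this holds for a block, each half of that block contains no dose with conditional probability at most $(1-c/2)^m\le c/4$. Thus, given any reached history up to the start of the block,
$$\mathbb P(\text{the block contains fewer than two doses})\le c/2.\tag{13}$$

At a visit $t$ in block $k$, compare with the continuation $(1,0,\dots,0)$. If $A_t=0$, the regime has a strictly smaller second endpoint. It then avoids losing only if the alternative causes toxicity and the regime does not. Call this last event $E$.

For $k=0$, the event $E$ requires $Z$ to lie in a given interval of length $c/2$. For $k\ge1$, it requires the regime to give fewer than two doses in block $k-1$, because two such doses equal the alternative's additional dose. Using (13) in the second case, we obtain $\mathbb P(E\mid h_t)\le c/2$ in both. Hence
$$c\le\mathbb P(A_t=1\mid h_t)+c/2,$$
which completes the induction.

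Two doses in block $K-1$ total $2^Kc/2\ge1$ and cause toxicity. By (13), the regime avoids toxicity with probability at most $c/2$. Never giving a dose always avoids it. Against that alternative, the regime's ITE at the first visit is at most $c/2<c$, a contradiction. ∎
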